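\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf
Alias-Free Event Triggering and Extremum Seeking\\ with Update Bounds Independent of the Dither Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Event-triggered extremum seeking holds point samples of a signal that oscillates at the dither frequency, and a rule that keeps the sampling error pointwise small must follow this oscillation. We show that the timing of the samples alone can remove this cost. For each $\delta>0$ we construct a causal, model-free event generator that keeps the signed integral of the sampling error within $\delta$ for every continuous scalar signal. Up to logarithmic factors it uses at most $m^2$ events, where $m$ is the number of updates that a clairvoyant transmitter, free to send arbitrary values, needs for tolerance $\delta/60$. The bandwidth of the signal does not enter. The exponent $2$ is optimal, and it drops to $1$ for persistently oscillating signals. We then use one generator per channel in periodically forced loops with a constant input matrix, whose average has an exponentially stable equilibrium with zero input. For small $\delta$, an $\mathcal O(\delta)$ residual costs $\mathcal O(\ln(1/\delta))$ events per unit time in the long run, uniformly over dither frequencies $\omega\geq C/\delta$. Two limits are proved. No generator with a minimum inter-event time gives the guarantee for all signals. On unit-bounded signals over $[0,T]$, two or more channels sharing a clock need order $T^2/\delta^2$ events in the worst case, against $T/\delta$ for one channel.
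\end{abstract}

\section{INTRODUCTION}

Extremum seeking (ES) optimizes an unknown map by adding a periodic dither to its input and correlating the output with that dither \cite{KW}. The correlated signal carries the gradient only in its mean. Its instantaneous value is dominated by an oscillation that persists at the optimizer.

Event-triggered control saves transmissions by sampling only on demand \cite{T}. The event-triggered ES schemes of \cite{ROHDK,ROKT} hold raw samples of the correlated signal and design the trigger on the average model. Rodrigues, Oliveira, Krsti\'c and Jiang \cite{ROKJ1,ROKJ2} instead analyze the trigger on the measured signal. For quadratic maps they obtain local practical stability from a small-gain condition, with a dwell time inversely proportional to the dither frequency $\omega$. Certifying an accuracy $\delta$ in this way can cost order $\delta^{-2}$ events per unit time (Section~\ref{sec:ex}). Abdelgalil and Poveda \cite{AP} identify the dependence on the high frequency as the main obstacle. They obtain semi-global results by transmitting the output of a low-pass filter in place of the measurement. This leaves a basic question: when raw samples are held, can the number of events be governed by the slow part of the signal alone?

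The analysis in \cite{ROKJ1} suggests how to pose it. There, the dither term is harmless because its primitive is small, while the sampling error is bounded pointwise. We ask the event generator to make the primitive of the sampling error small too, and call such a generator \emph{alias-free}. The contributions are:
\begin{itemize}
\item an alias-free generator for all continuous scalar signals, whose event count is at most quadratic, up to logarithms, in that of a clairvoyant transmitter held to a tolerance $60$ times tighter, and linear under persistent oscillation (Theorem~\ref{thm:main});
\item a long-run rate of $\mathcal O(\ln(1/\delta))$ events for a small residual $\mathcal O(\delta)$, uniformly in $\omega\geq C/\delta$, for the loops of Assumption~\ref{ass:avg} with one clock per channel (Theorem~\ref{thm:loop}), including semi-global ES for multivariable quadratic and scalar strongly convex maps;
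\item proofs that the exponent $2$ and a logarithm of the horizon are necessary, and that a guarantee for all signals excludes a dwell time (Theorem~\ref{thm:lower});
\item the worst-case order of the event count in every dimension, which shows that sharing a clock squares it (Theorem~\ref{thm:clock}).
\end{itemize}

Several ingredients have precedents. Integral and dynamic triggers \cite{M,G} accumulate a magnitude of the error, so they do not exploit cancellation. Integrate-and-fire encoders bound a signed integral \cite{MWL}, but they send quanta of area rather than values of the signal. Feeding back the accumulated error is the principle of sigma-delta modulation. Comparison with a clairvoyant transmitter follows the online tracking model of \cite{YZ}, where messages are arbitrary. Separate clocks are used in \cite{MC}, and random sampling is a classical remedy for aliasing \cite{SS}. The difficulty here is that a deterministic generator can only accept or decline the value currently on offer, and may never be offered one that cancels a past error.

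\textit{Notation:} $|\cdot|$ is the Euclidean norm and $\N=\{0,1,\ldots\}$. The letter $C$ denotes positive constants that may change from line to line. They are absolute unless stated otherwise.

\section{PROBLEM STATEMENT}

Let $g:[0,\infty)\to\R^n$ be continuous. Given event times $0=t_0<t_1<\cdots$, the held signal is $q(t):=g(t_k)$ on $[t_k,t_{k+1})$. Set
\begin{align}
e(t):=q(t)-g(t)\,,\quad E(t):=\int_0^t e(s)\,ds\,,
\end{align}
and let $N(T)$ be the number of events in $[0,T]$. An \emph{event generator} assigns to each signal a locally finite set of event times whose part in $[0,t]$ depends only on $g|_{[0,t]}$. The objective is $|E|\leq\delta$ with few events.

\begin{definition}[Clairvoyant count]\label{def:m}
For scalar $g$, let $m=m(g,T,\delta)$ be the least number of pieces of a step function $v^\ast$ on $[0,T]$ such that
\begin{align}
\Big|\int_0^t(v^\ast-g)\,ds\Big|\leq\frac{\delta}{60}\,,\quad\forall t\in[0,T]\,.\label{eq:m}
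\end{align}
\end{definition}

The values of $v^\ast$ are unrestricted and may depend on the future. Oscillations with a small primitive do not affect upper estimates of $m$. Indeed, replacing an $L$-Lipschitz function by its means on intervals of length $\ell$ changes its primitive by at most $L\ell^2/8$. So if $g=g_1+g_2$, where $g_1$ is $L$-Lipschitz and $|\int_0^tg_2|\leq\delta/120$, then $m\leq1+T\sqrt{15L/\delta}$.

In closed loop we consider
\begin{align}
\dot x=f(x,\omega t)+Bq\,,\quad g(t)=G(x(t),\omega t)+\nu(t)\,,\label{eq:loop}
\end{align}
with $x\in\R^d$, a constant matrix $B$ and continuous noise $\nu$. The functions $f$ and $G$ are continuous, $2\pi$-periodic in the second argument, and locally Lipschitz in $x$ uniformly in that argument. Their period means are $\bar f$ and $\bar G$, and $F:=\bar f+B\bar G$.

\begin{assumption}\label{ass:avg}
$\bar f(0)=0$ and $\bar G(0)=0$. There are $V\in C^2(\R^d)$ and $c,c_1,c_2>0$ such that $V(0)=0$, $V(x)\geq c_1|x|^2$ on $\R^d$, and $\nabla V(x)\cdot F(x)\leq-c_2|x|^2$ on $\Omega:=\{V\leq c\}$.
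\end{assumption}

The main instance is the ES loop of \cite{ROKJ1,ROKJ2} for a map $Q$:
\begin{align}
\dot{\hat\theta}=Kq\,,\quad g(t)=S(\omega t)\,Q\big(\hat\theta(t)+S(\omega t)\big)\,.\label{eq:ES}
\end{align}
Here $K\in\R$ and $S_i(s)=a_i\sin(\omega_i's)$, with $a_i>0$ and distinct positive integers $\omega_i'$.

\section{ALIAS-FREE EVENT TRIGGERING}

In this section $g$ is scalar and $r:=\delta/10$. For the analysis only, fix $T,D>0$ with $|g|\leq D$ on $[0,T]$, and put
\begin{align}
\Lambda:=\ln\left(3+T+D/\delta\right)\,.
\end{align}
The generator uses neither $T$ nor $D$.

\subsection{Windows and Reference Values}

Time is divided into \emph{windows} $[s_j,s_{j+1})$. Each has a reference value $v_j$ and a maximal length $L_j$. Start from $s_0=0$, $v_0=0$, $L_0=1$. Let $s_{j+1}$ be the first $t>s_j$ at which
\begin{align}
t=s_j+L_j\quad\text{or}\quad\Big|\int_{s_j}^t(g-v_j)\,ds\Big|=r\,,\label{eq:window}
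\end{align}
and, with $\ell_j:=s_{j+1}-s_j$, define
\begin{align}
v_{j+1}:=\frac1{\ell_j}\int_{s_j}^{s_{j+1}}g\,ds\,,\quad L_{j+1}:=2\ell_j\,.
\end{align}
On window $j$ we write $v=v_j$ and $b=b_j:=r/L_j$. For every subinterval $I$ of a window,
\begin{align}
\Big|\int_I(g-v)\,ds\Big|\leq2r\,,\quad\int_Ib\,ds\leq r\,.\label{eq:sub}
\end{align}
Call window $j$ \emph{complete} if $s_{j+1}\leq T$. Let $W$ be the number of windows with $s_j\leq T$, and let $\ell_{\min}:=\min\{1,r/(2D)\}$.

\begin{lemma}\label{lem:win}
The windows have the following properties.
\begin{enumerate}
\item[(i)] Complete windows have $\ell_j\geq\ell_{\min}$. If $s_j\leq T$, then $|v_j|\leq D$ and $\ell_{\min}\leq L_j\leq1+2T$.
\item[(ii)] $W\leq Cm\Lambda$.
\item[(iii)] If $g=g_1+g_2$ with $|g_1|\leq D_1$ and $|\int_0^tg_2|\leq r/6$ on $[0,T]$, then $W\leq1+T+6TD_1/r$.
\end{enumerate}
\end{lemma}

\textit{Proof:} (i) Each $v_j$ is zero or a mean of $g$, so the second condition in (\ref{eq:window}) takes time at least $r/(2D)$. The rest follows by induction.

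(ii) Take $v^\ast$ as in Definition~\ref{def:m}, so that $|\int_I(g-v^\ast)|\leq r/3$ for all intervals $I\subset[0,T]$. Suppose that the complete windows $j-1$ and $j$ lie in the closure of one piece of $v^\ast$. Then $|v_j-v^\ast|\leq r/(3\ell_{j-1})$. If $\ell_j<2\ell_{j-1}$, then (\ref{eq:window}) gives $r\leq r/3+r\ell_j/(3\ell_{j-1})<r$, which is impossible. Lengths therefore double within a piece, which contains at most $1+\log_2(1+T/\ell_{\min})\leq C\Lambda$ complete windows. At most $m$ windows remain.

(iii) Let $\ell_\ast:=\min\{1,r/(6D_1)\}$. If $j=0$ or $\ell_{j-1}\geq\ell_\ast$, then $L_j\geq\ell_\ast$ and $|v_j|\leq D_1+r/(3\ell_\ast)$. For $t\leq T$ with $t-s_j<\ell_\ast$, the integral in (\ref{eq:window}) then has modulus less than $2D_1\ell_\ast+2r/3\leq r$. By induction, all complete windows have length at least $\ell_\ast$. \hfill$\blacksquare$

\subsection{Triggering Rule with Repayment}

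The rule has two modes. One moves the held value toward the reference. The other takes over when too much error has accumulated, and accepts only samples that slow or reverse its growth. Define
\begin{align}
\sigma_p:=\frac1{25\,p\,(1+\ln p)^2}\,,\quad\text{so that}\quad\sum_{p\geq1}\sigma_p<\frac2{25}\,.\label{eq:sigma}
\end{align}

\begin{definition}[Alias-free generator]\label{def:gen}
A \emph{tracking phase} starts at $t=0$ and lasts until $|E|=8r$. A \emph{repayment phase} then lasts until $E=0$, after which tracking resumes, and so on. In a tracking phase, an event occurs as soon as
\begin{align}
|q-v|>b\quad\text{and}\quad|g-v|\leq\tfrac12|q-v|\,.\label{eq:track}
\end{align}
In the $p$-th window met by the current repayment phase, an event occurs as soon as
\begin{align}
\sgn(E)\,e\geq\sigma_p\big(|q-v|+b\big)\,.\label{eq:repay}
\end{align}
At any instant, the window and the phase are updated first. The active rule is then tested with the value held so far.
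\end{definition}

Only the samples $g(t_k)$ are transmitted. We call a nonempty intersection of a window and a phase a \emph{segment}.

\begin{lemma}\label{lem:tol}
Definition~\ref{def:gen} gives an event generator, and $|E(t)|<\delta$ for all $t\geq0$. Each tracking segment contains at most $C\Lambda$ events in $[0,T]$.
\end{lemma}

\textit{Proof:} \textit{Step 1 (No Zeno behavior).} Within a segment and for fixed $q$, each rule is a closed condition on $t$, and it fails when $q=g$. So the next event is well defined, and the active rule is false at every time, once any event at that time has been executed.

An event (\ref{eq:track}) at least halves $|q-v|\leq2D$ and requires $|q-v|>b$. By Lemma~\ref{lem:win}(i), a tracking segment has at most $1+\log_2(1+2D/b)\leq C\Lambda$ events. In a repayment segment, each event moves $q\in[-D,D]$ in a fixed direction by at least $\sigma_pb$, so there are finitely many. Windows last at least $\ell_{\min}$, and phases at least $4r/D$ because $|e|\leq2D$. Hence events do not accumulate.

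\textit{Step 2 (Tolerance).} In tracking phases $|E|\leq8r$. By symmetry, consider a repayment phase that starts with $E(\alpha)=8r$, and suppose that $E$ first reaches $10r$ at a time $\beta$ in this phase. On $[\alpha,\beta]$, $q$ is nonincreasing and $0<E\leq10r$.

Let $I_p$ be the part of the $p$-th window in $[\alpha,\beta)$. By (\ref{eq:sub}), the integral of $q-v=e+(g-v)$ over any subinterval of $I_p$ has modulus at most $12r$. Since $q-v$ changes sign at most once on $I_p$, we get $\int_{I_p}|q-v|\leq24r$. As (\ref{eq:repay}) is false,
\begin{align*}
2r=\int_\alpha^\beta e\leq\sum_p\sigma_p\int_{I_p}\big(|q-v|+b\big)\leq25r\sum_p\sigma_p<2r\,,
\end{align*}
a contradiction. \hfill$\blacksquare$

\section{MAIN RESULTS}

\subsection{Number of Events}

\begin{lemma}\label{lem:count}
Let $P\geq1$, and suppose that each repayment phase meets at most $P$ windows within $[0,T]$. Then
\begin{align}
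N(T)\leq C\,W\,(P+\Lambda)\,(1+\ln P)^2\,.\label{eq:count}
\end{align}
\end{lemma}

\textit{Proof:} \textit{Step 1 (Number of segments).} Suppose that an entire tracking phase $[\alpha,\beta)$ lies in one window. Let $\alpha'$ be its first time with $|q-v|\leq b$, or $\alpha'=\beta$ if there is none. On $[\alpha,\alpha')$, the failure of (\ref{eq:track}) gives $|g-v|>\frac12|q-v|>0$. By continuity $g-v$ has one sign there, so (\ref{eq:sub}) yields
\begin{align*}
\int_\alpha^{\alpha'}|q-v|\leq2\Big|\int_\alpha^{\alpha'}(g-v)\Big|\leq4r\,.
\end{align*}
There is no event in $(\alpha',\beta)$, whence $\int_{\alpha'}^\beta|q-v|\leq r$. Since $E(\alpha)=0$, (\ref{eq:sub}) gives $|E(\beta)|\leq7r$, contradicting $|E(\beta)|=8r$.

Thus every finished tracking phase has a window boundary in its interior. At most $2W-1$ phases and $3W$ segments therefore start in $[0,T]$. By Lemma~\ref{lem:tol}, tracking accounts for at most $CW\Lambda$ events.

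\textit{Step 2 (A logarithmic potential).} Consider a repayment phase that meets $p$ windows within $[0,T]$. By symmetry assume $E>0$, so that $q$ is nonincreasing. On each of its segments put
\begin{align*}
\xi:=\frac{q-v}b\,,\quad\varphi(\xi):=\sgn(\xi)\ln(1+|\xi|)\,.
\end{align*}
Since the sequence (\ref{eq:sigma}) decreases, every event lowers $\xi$ by at least $\sigma_p(1+|\xi|)$. It therefore lowers $\varphi$ by at least
\begin{align}
\int_0^{\sigma_p(1+|\xi|)}\frac{du}{1+|\xi|+u}=\ln(1+\sigma_p)\geq\frac{\sigma_p}2\,.\label{eq:drop}
\end{align}
Because $|\xi|\leq2D/b$, the total drop of $\varphi$ on any one segment is at most $C\Lambda$. We use this bound for the first two and the last two segments.

\textit{Step 3 (Interior segments).} Any other segment is a window $j$ such that windows $j-1$, $j$ and $j+1$ are complete and contained in the phase. By monotonicity, $q(s_j^-)$ and all values of $q$ on window $j$ lie between the means of $q$ on the two neighboring windows. The mean on window $j-1$ is at most $v_j+10r/\ell_{j-1}=v_j+20b_j$. With $u_j:=L_j/\ell_j\geq1$, the mean on window $j+1$ is, by (\ref{eq:window}), at least
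\begin{align*}
v_{j+1}-\frac{11r}{\ell_{j+1}}\geq v_j-\frac r{\ell_j}-\frac{11r}{\ell_{j+1}}\geq v_j-7b_ju_ju_{j+1}\,.
\end{align*}
Here we used $r/\ell_j=b_ju_j$ and $r/\ell_{j+1}=b_ju_ju_{j+1}/2$. Hence the drop of $\varphi$ on window $j$ is at most $\ln21+\ln(8u_ju_{j+1})$.

Now $u_j=2L_j/L_{j+1}$, so sums of $\ln u_j$ telescope. Over at most $p$ consecutive complete windows, such a sum is at most $p\ln2+\ln((1+2T)/\ell_{\min})$. The drops over the whole phase thus add up to at most $C(p+\Lambda)$. By (\ref{eq:sigma}) and (\ref{eq:drop}), the phase has at most $Cp(1+\ln p)^2(p+\Lambda)$ events. By Step~1, the numbers $p$ of all repayment phases add up to at most $3W$, and (\ref{eq:count}) follows. \hfill$\blacksquare$

\begin{theorem}\label{thm:main}
For every $\delta>0$ and every continuous scalar signal $g$, the generator of Definition~\ref{def:gen} has no Zeno behavior and keeps $|E(t)|<\delta$ for all $t\geq0$. If $|g|\leq D$ on $[0,T]$, then
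\begin{align}
N(T)\leq C\,(m\Lambda)^2\,\big(1+\ln(m\Lambda)\big)^2\,.\label{eq:main}
\end{align}
Suppose in addition that $\delta\leq D$ and that $g$ \emph{oscillates persistently}: for some $A\in(0,D]$, on every closed interval of length $\delta/D$ in $[0,T]$, $g$ takes a value at least $A$ above and a value at least $A$ below its mean over that interval. Then
\begin{align}
N(T)\leq C\,(D/A)^2\,m\,\Lambda^2\,.\label{eq:osc}
\end{align}
\end{theorem}

\textit{Proof:} The first assertion is Lemma~\ref{lem:tol}. Estimate (\ref{eq:main}) follows from Lemma~\ref{lem:count} with $P=W$ and Lemma~\ref{lem:win}(ii). For (\ref{eq:osc}) it suffices to show that one can take $P=CD/A$.

Put $h:=\delta/D$. Then $\ell_{\min}=h/20$ and $b\leq2D$. From the $\lceil D/A\rceil$-th window of a repayment phase onward, the right-hand side of (\ref{eq:repay}) is at most $4D\sigma_p\leq A/2$. Assume $E>0$. Cut the rest of the phase within $[0,T]$ into consecutive closed intervals $J_1,\ldots,J_M$ of length $h$ and a remainder of length at most $h$. Let $\mu_i$ be the mean of $g$ on $J_i$.

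At a minimum point of $g$ in $J_i$ we have $q\leq g+A/2\leq\mu_i-A/2$. Since $q$ is nonincreasing,
\begin{align*}
\int_{J_{i+1}}e\leq h\left(\mu_i-\mu_{i+1}-A/2\right).
\end{align*}
Summation gives $-\delta\leq2Dh-(M-1)hA/2$, that is, $M\leq1+6D/A$. Complete windows last at least $h/20$, so the phase meets at most $CD/A$ windows. \hfill$\blacksquare$

\subsection{Closed-Loop Stability}

Give each component $g_i$ in (\ref{eq:loop}) its own copy of the generator. Restart each copy, with a fresh sample, at every integer time. Now $N(t)$ counts the events of all channels. In this subsection, constants may depend on $f$, $G$, $B$, the data of Assumption~\ref{ass:avg}, and $c_0,\bar\nu$ below. They never depend on $\delta$ or $\omega$.

\begin{theorem}\label{thm:loop}
Let Assumption~\ref{ass:avg} hold, and fix $c_0\in(0,c)$ and $\bar\nu\geq0$. There are $\delta^\ast,\lambda,C>0$ with the following property. Let $0<\delta\leq\delta^\ast$, $\omega\geq C/\delta$ and $V(x(0))\leq c_0$. Let the noise satisfy $|\nu|\leq\bar\nu$ and $|\int_l^t\nu|\leq\delta/180$ for $l\in\N$, $t\in[l,l+1]$. Then the solution exists for all $t\geq0$ and
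\begin{align}
|x(t)|&\leq C\ee^{-\lambda t}|x(0)|+C\delta\,,\label{eq:x}\\
N(t)&\leq Ct\ln(1/\delta)+C\delta^{-1}\ln^4(1/\delta)\,.\label{eq:N}
\end{align}
If $\nu=0$ and $G_i(x,\cdot)$ is nonconstant for all $i$ and $x\in\Omega$, the last term can be replaced by $C\delta^{-1/2}\ln^2(1/\delta)$.
\end{theorem}

\textit{Proof:} \textit{A. Stability analysis.}

\textit{Step 1 (A priori bounds).} Take $\delta^\ast\leq1/3$. Let $[0,t^\ast)$ be the maximal interval on which the solution exists and $V(x)<c$. There $|g_i|,|q_i|\leq D$ and $|\dot x|\leq C$, with $D$ independent of $\delta$ and $\omega$. If $t^\ast<\infty$, then $x$ and $g$ extend continuously to $t^\ast$. By Lemma~\ref{lem:tol} events cannot accumulate there, so $V(x(t^\ast))=c$.

\textit{Step 2 (Small primitives).} Let $\phi$ be $f-\bar f$ or $G-\bar G$. Freezing $x$ shows that the integral of $\phi(x(s),\omega s)$ over a full dither period has norm at most $C/\omega^2$. An incomplete period contributes at most $C/\omega$. Hence, for $t\in[l,l+1]$ with $t<t^\ast$,
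\begin{align}
\Big|\int_l^t\phi(x(s),\omega s)\,ds\Big|\leq\frac C\omega\leq\frac\delta{180}\,,\label{eq:avg}
\end{align}
provided that $\omega\delta$ exceeds a constant. Put $z(t):=x(l)+\int_l^tF(x(s))\,ds$. Since
\begin{align*}
\dot x=F(x)+(f-\bar f)+B\big(G-\bar G+\nu+e\big)\,,
\end{align*}
Theorem~\ref{thm:main}, (\ref{eq:avg}) and the noise bound give $|x-z|\leq C\delta$.

\textit{Step 3 (Convergence).} The point $z$ stays in a fixed ball. On this ball $\nabla V$ is Lipschitz and $V(z)\leq C|z|^2$. Also $|F(x)|\leq C|x|$ on $\Omega$. Thus, for some $\lambda>0$,
\begin{align*}
\frac{d}{dt}V(z)\leq-c_2|x|^2+C\delta|x|\leq-2\lambda V(z)+C\delta^2\,.
\end{align*}
The function $\sqrt V$ is Lipschitz on the ball, because $|\nabla V(z)|\leq C|z|$ and $V(z)\geq c_1|z|^2$. Therefore
\begin{align*}
\sqrt{V(x(t))}\leq\ee^{-\lambda(t-l)}\sqrt{V(x(l))}+C\delta\,.
\end{align*}
Iterating gives $\sqrt{V(x(t))}\leq\ee^{-\lambda t}\sqrt{V(x(0))}+C\delta$. Choose $\delta^\ast$ so that $\sqrt{c_0}+C\delta^\ast<\sqrt c$. Then $t^\ast=\infty$ and (\ref{eq:x}) holds.

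\textit{B. Number of events.}

Fix a channel $i$ and an interval $[l,l+1]$. On it $\Lambda\leq C\ln(1/\delta)$ and $|x|\leq C\rho_l$, where $\rho_l:=\max\{\ee^{-\lambda l},\delta\}$. By (\ref{eq:avg}), the primitive of $g_i-\bar G_i(x)$ from time $l$ has modulus at most $\delta/90$.

If $\rho_l=\delta$, then $|\bar G_i(x)|\leq C\delta$. Lemma~\ref{lem:win}(iii) gives $W\leq C$, and Lemma~\ref{lem:count} gives at most $C\Lambda$ events.

If $\rho_l>\delta$, note that $\bar G_i(z(\cdot))$ is $C\rho_l$-Lipschitz and within $C\delta$ of $\bar G_i(x(\cdot))$. Replacing the latter by its means on $M$ equal pieces changes its primitive by at most $C\rho_l/M^2+C\delta/M$. This is at most $\delta/180$ for some $M\leq C\sqrt{\rho_l/\delta}$. Hence $m\leq C\sqrt{\rho_l/\delta}$, and (\ref{eq:main}) gives at most $C\ee^{-\lambda l}\delta^{-1}\ln^4(1/\delta)$ events. Summing over $l$ and $i$ proves (\ref{eq:N}).

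For the last assertion, compactness gives $A>0$ such that, for all $x\in\Omega$, $G_i(x,\cdot)$ takes values at least $2A$ above and below $\bar G_i(x)$. Consider an interval of length $\delta/D$, and let $x_\circ$ be the state at its start. On it $g_i(t)=G_i(x_\circ,\omega t)+\mathcal O(\delta)$, and the mean of $g_i$ is $\bar G_i(x_\circ)+\mathcal O(\delta+1/(\omega\delta))$. For small $\delta$ and large $\omega\delta$ the interval contains a dither period, and $g_i$ oscillates persistently with constant $A$. Use (\ref{eq:osc}) in place of (\ref{eq:main}). \hfill$\blacksquare$

\begin{corollary}[Semi-global ES]\label{cor:ES}
In (\ref{eq:ES}), suppose that either
\begin{enumerate}
\item[(a)] $Q$ is quadratic on $\R^n$, with Hessian $H^\ast$ such that $KH^\ast$ is negative definite; or
\item[(b)] $n=1$, $Q$ is $C^1$ and strongly convex, and $K<0$.
\end{enumerate}
Let $\theta^\ast$ be the optimizer. There is a point $\theta^\circ$, equal to $\theta^\ast$ in case (a) and within $a_1$ of it in case (b), with the following property. For every $R>0$ there are $\delta^\ast,\lambda,C>0$ such that, if $0<\delta\leq\delta^\ast$, $\omega\geq C/\delta$ and $|\hat\theta(0)-\theta^\circ|\leq R$, then $x:=\hat\theta-\theta^\circ$ satisfies (\ref{eq:x}) and
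\begin{align}
N(t)\leq Ct\ln(1/\delta)+C\delta^{-1/2}\ln^2(1/\delta)\,.\label{eq:NES}
\end{align}
\end{corollary}

\textit{Proof:} Since $S$ is odd, $\bar G$ is the mean of $\frac12S[Q(\hat\theta+S)-Q(\hat\theta-S)]$. In case (a) this equals $\frac12\operatorname{diag}(a_i^2)H^\ast x$, and we take $V=-Kx^\top H^\ast x$. In case (b), with convexity modulus $\mu$, its derivative is at least $\mu a_1^2/2$ and it has opposite signs at $\theta^\ast\pm a_1$. Let $\theta^\circ$ be its zero and take $V=x^2$. In both cases Assumption~\ref{ass:avg} holds for every $c$.

Finally, $G_i(x,0)=0$. If $G_i(x,\cdot)$ were constant, $Q$ would vanish along the dither curve. That curve contains three distinct collinear points $\hat\theta$, $\hat\theta\pm S(s)$, which contradicts strict convexity or concavity. \hfill$\blacksquare$

\subsection{Fundamental Limits}

In the proofs below, $\tau_k:=\min\{t_{k+1},T\}-t_k$ for $t_k\leq T$. By the Cauchy--Schwarz inequality, $\sum_k\tau_k^2\geq T^2/N(T)$.

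\begin{theorem}[Scalar signals]\label{thm:lower}
Let $T,\delta>0$.
\begin{enumerate}
\item[(a)] For $g(t)=1-2t/T$ one has $m\leq1+\sqrt{15T/\delta}$, while any event times with $|E(T)|\leq\delta$ satisfy $N(T)\geq T/\delta$. Thus the exponent of $m$ in (\ref{eq:main}) cannot be lowered.
\item[(b)] For some signal with $m=1$, any event times with $|E(T)|\leq\delta$ satisfy $N(T)\geq\frac16\ln(1+T)$.
\item[(c)] No generator with a fixed dwell time $t_{k+1}-t_k\geq\tau>0$ keeps $|E|\leq\delta$ on $[0,\infty)$ for all continuous $g$ with $|g|\leq1$.
\end{enumerate}
\end{theorem}

\textit{Proof:} (a) The means of $g$ on $M$ equal pieces give an error $T/(4M^2)$ in (\ref{eq:m}), which yields the bound on $m$. For raw samples, $E(T)=\sum_k\tau_k^2/T\geq T/N(T)$.

(b) Put $Y:=\ln(1+T)$ and $g(t):=\delta/(60Y(1+t))$. Then $v^\ast=0$ satisfies (\ref{eq:m}). The inequality $E(T)\leq\delta$ reads $\sum_k\tau_k/(1+t_k)\leq61Y$. The numbers $1+\tau_k/(1+t_k)$ have product $\ee^Y$. By the arithmetic--geometric mean inequality, $y:=Y/N(T)$ satisfies $(\ee^y-1)/y\leq61$, so $y<6$.

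(c) Fix an integer $M>2\delta/\tau$ and let $g(0)=1$. Suppose that event $k<M$ samples $q_k=1-k/M$. Let $g$ move linearly to $q_k-1$ at time $t_k+\tau/2$, then linearly to $q_k-1/M$ at time $t_k+\tau$, and stay there until the next event. That event must occur, since otherwise $E\to\infty$. By the dwell time it samples $q_k-1/M$. Each round raises $E$ by at least $\tau/2$, so $E>\delta$ after $M$ rounds. \hfill$\blacksquare$

The multivariable designs \cite{ROHDK,ROKT,ROKJ2} sample all components at the same instants. To measure the cost of this choice, consider continuous $\R^n$-valued signals with $|g|\leq1$. Let $N_n^\ast$ be the least worst-case value of $N(T)$ among single-clock generators that keep $|E|\leq\delta$ on $[0,T]$ for all such signals.

\begin{theorem}[Price of a common clock]\label{thm:clock}
Let $0<\delta\leq T$.
\begin{enumerate}
\item[(a)] $T/\delta\leq N_1^\ast\leq2+9T/\delta$.
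\item[(b)] $0.9\,T^2/\delta^2\leq N_n^\ast\leq2+32\,T^2/\delta^2$ for every $n\geq2$. For each generator, the lower bound is forced by a signal all of whose components have $m=1$.
\item[(c)] Consider the loop $\dot x=-q$, $g=x+\nu$ in $\R^2$, with $0<|x(0)|\leq\rho\leq1/4$. Let $T\geq1$ and $\eta>0$. Suppose that a single-clock generator keeps $|x|\leq\rho$ on $[0,T]$ for all continuous $\nu$ with $|\nu|\leq1$ and $\sup_t|\int_0^t\nu|\leq\eta$. Then $N(T)\geq T/(3\rho^2)$ for some such $\nu$.
\end{enumerate}
\end{theorem}

\textit{Proof:} \textit{Step 1 (One channel).} The lower bound is Theorem~\ref{thm:lower}(a). For the upper bound we adapt a threshold multiplicatively, as in adaptive delta modulation \cite{J}. Let $h:=\delta/6$ and $\varepsilon(t):=2^{k+1}\ee^{-t/h}$ on $[t_k,t_{k+1})$. Trigger as soon as
\begin{align*}
|e|\geq\varepsilon\quad\text{and}\quad E\,e\geq0\,.
\end{align*}
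Since $|e|\leq2$, we always have $\varepsilon\leq4$. Hence $N(T)\leq2+T/(h\ln2)\leq2+9T/\delta$.

While $E>0$, one has $e<\varepsilon=-h\dot\varepsilon$ between events, and each event lowers $q$ by at least as much as it raises $\varepsilon$. So $E+h(\varepsilon+q)$ is nonincreasing. Comparing with its limit just after the last zero of $E$ gives $E\leq h(4+2)=\delta$. The case $E<0$ is symmetric.

\textit{Step 2 (Upper bound in (b)).} The following rule derandomizes Poisson sampling by a quadratic potential. Let $h:=\delta^2/(16T)\leq T$ and $Z:=E+hq$. Then $\dot Z=e$ between events, and an event replaces $Z$ by $Z-he$. Trigger as soon as $|Z-he|^2\leq|Z|^2-4h^2$. When this fails, $2Z\cdot e<h|e|^2+4h\leq8h$. Consequently,
\begin{align*}
|Z(t)|^2+4h^2\big(N(t)-1\big)\leq h^2+8ht\,.
\end{align*}
This gives $N(T)\leq2+2T/h$ and $|E|\leq|Z|+h\leq4\sqrt{hT}=\delta$ on $[0,T]$.

\textit{Step 3 (Lower bound in (b)).} We use a continuous version of the perpendicular strategy in vector balancing games \cite{S}. Identify a coordinate plane with $\mathbb C$ and put $\eta_0:=\delta/60$. Choose a continuous $\psi:[0,\infty)\to[-\frac\pi2,\frac\pi2]$ such that
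\begin{align}
\Big|\int_0^t\ee^{\ii\psi}\,ds\Big|\leq\frac{\eta_0}{1+T/\eta_0}\,,\quad\forall t\leq T\,.\label{eq:psi}
\end{align}
The left-hand side can be made arbitrarily small by alternating rapidly between $\pm\pi/2$, with much shorter transitions. Set
\begin{align}
X(t):=\eta_0+\int_0^tq\,ds\,,\quad g(t):=\ee^{\ii\psi(t)}\frac{X(t)}{|X(t)|}\,.\label{eq:adv}
\end{align}
This is a recursive definition. Given $g$ on $[0,t_k]$, continue (\ref{eq:adv}) with $q=g(t_k)$, and let $t_{k+1}$ be the next event assigned to the resulting signal. By causality, later steps do not alter earlier events. Since $\cos\psi\geq0$,
\begin{align}
|X(t_k+s)|^2\geq|X(t_k)|^2+s^2\,,\quad0\leq s\leq t_{k+1}-t_k\,.\label{eq:spiral}
\end{align}
Thus $|X|\geq\eta_0$, and $X/|X|$ is $(1/\eta_0)$-Lipschitz. If the $t_k$ accumulated, $g$ would extend continuously to their limit, contradicting local finiteness. So $g$ is well defined and continuous.

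Integration by parts and (\ref{eq:psi}) give $|\int_0^tg|\leq\eta_0$ on $[0,T]$. Hence each component has $m=1$, and by (\ref{eq:spiral}),
\begin{align*}
\frac T{\sqrt{N(T)}}\leq|X(T)|\leq|E(T)|+2\eta_0\leq\frac{31}{30}\,\delta\,.
\end{align*}
The claim follows because $(30/31)^2>0.9$.

\textit{Step 4 (Closed loop).} Use the same recursion with $\nu:=-\ee^{\ii\psi}x/|x|$. Stop it at time $T$, or earlier if $|x|$ reaches $2\rho$. Between events, $x(t_k+s)=(1-s)x(t_k)-s\nu(t_k)$. So, for $s\leq1$,
\begin{align}
|x(t_k+s)|^2\geq(1-s)^2|x(t_k)|^2+s^2\,.\label{eq:spiral2}
\end{align}
Up to the stopping time this forces $s\leq2\rho\leq1/2$, and then $|x(t)|\geq\ee^{-2t}|x(0)|$. Also $|q|\leq3/2$. Hence $x/|x|$ has a Lipschitz constant independent of $\psi$, and $\psi$ can be chosen so that $|\int_0^t\nu|\leq\eta/2$ up to that time.

Afterwards bring $\nu$ to zero quickly. The resulting noise is admissible, so $|x|\leq\rho$ and the stopping time is $T$. Summing (\ref{eq:spiral2}) gives $T^2/N(T)\leq\sum_k\tau_k^2\leq\rho^2+2T\rho^2\leq3T\rho^2$. \hfill$\blacksquare$

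\subsection{Discussion}

\begin{remark}[A dither can save events]
On $[0,1]$, the ramp $1-2t$ needs at least $1/\delta$ raw samples. For small $\delta$ and $\omega\geq C/\delta$, the signal $1-2t+\sin\omega t$ oscillates persistently with $A=1/2$ and $D=2$, and has $m\leq C\delta^{-1/2}$. By (\ref{eq:osc}) it needs only $\mathcal O(\delta^{-1/2}\ln^2(1/\delta))$ samples. The oscillation supplies the values with which past errors are repaid.
\end{remark}

\begin{remark}[One clock or several]
The loop in Theorem~\ref{thm:clock}(c) satisfies Assumption~\ref{ass:avg}. Under unit-bounded noise with a small primitive, a residual $\mathcal O(\delta)$ thus costs a long-run rate $\mathcal O(\ln(1/\delta))$ with separate clocks. With a common clock, the worst-case rate is at least of order $\delta^{-2}$, whatever the triggering rule.
\end{remark}

\begin{remark}[Scope]
The results concern what timing can achieve when the transmitted data are raw samples. If computed values may be sent, filtering as in \cite{AP} is a simpler remedy. Unlike \cite{ROKJ1,ROKJ2}, we bound the number of events and not their spacing, so bursts can occur. Theorem~\ref{thm:lower}(c) shows that this is inherent in a guarantee for all signals. The powers of the logarithms and the factor $60$ are not claimed to be optimal.
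\end{remark}

\section{EXAMPLE}\label{sec:ex}

We compare the two approaches analytically on the example of \cite{ROKJ1}, where $Q(\theta)=1+2(\theta-1)^2$, $K=-1$ and the dither is $a\sin\omega t$ with $a=0.2$. The rule used there enforces $|e|\leq\sigma|g|+\varepsilon$, with equality just before each event. Assume $\sigma a+\varepsilon\leq a/2$.

Whenever $|g|\geq a$, the held value has the sign of $g$ and $|q|\geq a/2$. Since $Q\geq1$, this happens at every peak of the dither. So $q$ crosses $[-a/2,a/2]$ between consecutive peaks. A jump of $q$ that overlaps the interior of this interval must end at $|g|<a$, and so has size at most $\sigma a+\varepsilon$. Every such half period therefore contains at least $a/(\sigma a+\varepsilon)$ events.

For $\sigma=0.1$, $\varepsilon=0.01$ and $\omega=3$, this gives $7$ events in each of the $190$ peak-to-peak intervals within $200$~s, hence at least $1330$. The $13$ updates reported in \cite{ROKJ1} for these parameters thus cannot result from the rule as stated.

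The residual estimate of \cite{ROKJ1} for $\hat\theta$ is $\mathcal O(\delta)$ only when $\sigma a+\varepsilon=\mathcal O(\delta)$ and $1/\omega=\mathcal O(\delta)$. The rate is then at least of order $\omega/\delta$, and so at least of order $\delta^{-2}$. Replacing only the event generator gives, by (\ref{eq:NES}), a long-run rate $\mathcal O(\ln(1/\delta))$. This holds for small $\delta$ and all $\omega\geq C/\delta$, from any prescribed bounded set of initial conditions, on which the constants depend.

\section{CONCLUSIONS}

A held signal need not follow the dither in order to reproduce its integral. For any continuous scalar measurement, causal timing keeps the accumulated sampling error within a prescribed tolerance. Up to logarithms, the cost is governed by the slow part of the signal. Under Assumption~\ref{ass:avg} this yields event bounds uniform over all sufficiently high dither frequencies. Guarantees of this strength for all signals require separate clocks and the possibility of bursts. The sharp logarithmic factors, and plants that are not affine in the held input, remain open.

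\end{document}
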